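# The Sample Complexity of Distance from Multicalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to learn a predictor that is close, in $\ell_1$, to one that is perfectly calibrated on each of $k$ overlapping groups. Standard multicalibration algorithms do not give this guarantee: a predictor can satisfy every constraint up to error $2^{-\Omega(k)}$ and still be at distance $1/2$ from every exact solution. The best previous bound we know for distance $\varepsilon$ is $O(2^k/\varepsilon^2)$ samples.

We show that the sample complexity is $\widetilde\Theta(\min\{2^k/\varepsilon^2,\ k/\varepsilon^3\})$, provided the exact solution may be randomized or the distribution has no atoms. Without this proviso, or with three outcomes instead of two, it is exponential in $k$. The proof carries the linear programming duality of Błasiok, Gopalan, Hu and Nakkiran over to many groups, where the dual witnesses turn out to be halfspaces.

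The same duality gives a polynomial-time learner for the lower distance to multicalibration. For the distance itself we rule out efficient statistical query algorithms. Our hard instances also show that the probabilistic decision lists of Kearns and Schapire cannot be learned efficiently from statistical queries.

## 1 Introduction

Multicalibration [HKRR18] asks a probabilistic predictor to be calibrated on each of a collection of overlapping groups. It serves as a fairness requirement, and it implies guarantees for accuracy and for downstream decisions. No learner can reach *perfect* multicalibration from finite data, so algorithms settle for making each constraint hold up to a small additive error.

For a single group, Błasiok, Gopalan, Hu and Nakkiran [BGHN23] argued that the quantity of interest is the $\ell_1$ distance to the nearest exact solution. They showed that suitably measured errors in the constraints control this distance. With many groups, the usual errors no longer do.

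Consider the points $1,\dots,k$. Point $i$ has label $i \bmod 2$ and mass proportional to the $i$-th Fibonacci number. Group $S_i$ consists of $i$ and all smaller points of the opposite parity. By the Fibonacci identities, the two labels have equal mass in each group up to $2^{-\Omega(k)}$. So the constant predictor $1/2$ has exponentially small multicalibration error.

Now suppose a perfectly multicalibrated predictor takes a value $v\in(0,1)$, and let $i$ be the smallest point where it does. The group $S_i$ contains no other such point, so the label of $i$ must equal $v$, which is impossible. Hence the constant predictor is at distance $1/2$ from every exact solution.

Derhake, Devic, Hansen, Liu and Sharan [DDHLS25] introduced the distance to multicalibration and found gaps of this kind. They also showed that it cannot be audited in general. Their remedy is to require calibration on every intersection of the groups, which splits the domain into as many as $2^k$ cells. This leaves a basic question open:

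*Can one learn a predictor close to perfect multicalibration from a number of samples polynomial in the number of groups? If so, how many samples are needed?*

### 1.1 Summary of Our Contributions

- **Halfspaces certify the distance (Section 4).** The distance to multicalibration is at most the calibration error weighted by halfspaces in the group memberships. This gives a one-sided auditor that uses $\widetilde O(k/\varepsilon^3)$ samples.
- **The sample complexity of learning (Section 5).** We show that $\widetilde O(k/\varepsilon^3)$ samples suffice, and that $\Omega(k/\varepsilon^3)$ are necessary once $k\ge2\log_2(1/\varepsilon)$. We also identify two variants that require exponentially many samples.
- **An efficient algorithm for the lower distance (Section 6).** The lower distance can be made at most $\varepsilon$ in time $\mathrm{poly}(k,1/\varepsilon)$.
- **A computational barrier (Section 7).** No statistical query algorithm does the same for the distance itself.

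**Organization of this paper.** Section 2 gives the definitions and main ideas, and Section 3 discusses earlier work. Sections 4 to 7 contain the formal statements and proofs.

## 2 Overview of Our Results

Let $\mathcal X$ be a finite but arbitrarily large domain with groups $S_1,\dots,S_k$. Let $\phi(x)\in\{0,1\}^k$ be the membership vector of $x$, and call the level sets of $\phi$ *cells*. Samples $(x,y)$ come from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, and $p(x)=\mathbb E[y\mid x]$. A learner knows the groups and outputs a deterministic predictor $f:\mathcal X\to[0,1]$.

### 2.1 Two Distances

**Definition 2.1.** A random variable $u\in[0,1]$, defined jointly with $(x,y)\sim\mathcal D$, is *perfectly multicalibrated* if
$$\mathbb E[(y-u)\,\phi(x)\mid u]=0 .$$
It is a *randomized predictor* if it is independent of $y$ given $x$.

The *distance* $\mathsf{dMC}(f)$ is the infimum of $\mathbb E|f(x)-u|$ over perfectly multicalibrated randomized predictors $u$. The *lower distance* $\underline{\mathsf{dMC}}(f)$ is the infimum over all perfectly multicalibrated $u$.

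The lower distance is the direct analogue of the one in [BGHN23]. The definition in [DDHLS25] requires $u$ to be deterministic. Our sample complexity bounds hold under that requirement too when the distribution has no atoms (Remark 4.4). On a finite domain it forces exponential sample complexity, for a purely arithmetic reason (Proposition 5.6).

### 2.2 From Duality to Learning

The idea we take from [BGHN23] is to write the search for a nearby exact solution as a linear program, and to read a dual solution as a weight function exposing miscalibration. An essential step there is that the dual variable can be clipped to $[-1,1]$.

With many groups, the dual variable at each prediction value is a linear form $\langle\lambda,\phi(x)\rangle$. Its coefficients can be exponentially large, which explains the example above. We can still clip the *value* of the form. The result leaves the span of the groups, but it is an average of halfspaces, and halfspaces have VC dimension at most $k+1$. Writing $\mathsf{hsCE}$ for the halfspace-weighted calibration error, we obtain
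$$\boxed{\ \underline{\mathsf{dMC}}\ \le\ \mathsf{dMC}\ \le\ \mathsf{hsCE}\ }$$

The exact solution we construct depends on $p$, but the learner never needs to compute it. The resulting picture, for $k\ge 2\log_2(1/\varepsilon)$, is as follows.

| Target | Samples | Computation |
|---|---|---|
| Lower distance | $\mathrm{poly}(k,1/\varepsilon)$ | polynomial time |
| Distance | $\widetilde\Theta(k/\varepsilon^3)$ | superpolynomial for statistical queries |
| Deterministic $u$ on a finite domain, or three outcomes | $\Theta(2^k/\varepsilon^2)$ | exponential |

## 3 Related Work

**Distance from calibration.** The duality argument and the randomly shifted intervals of Section 4 are adapted from [BGHN23]. Later work on a single group includes [GSTT26, Qia26, WY26]. The closest work for many groups is [DDHLS25]. Estimating the mean label of every cell gives distance $\varepsilon$ from $O(2^k/\varepsilon^2)$ samples, and we know of no earlier subexponential bound.

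**Sample complexity of multicalibration.** For the usual error and polynomially many groups, the sample complexity is $\widetilde\Theta(\varepsilon^{-3})$ [CLNR26]. Our results show that the distance costs a further factor of $k$.

The quantity $\mathsf{hsCE}$ is a swap multicalibration error [GKR23], whose sample complexity is studied in [Oko26]. The tools in Section 5.1 are known: hedging between adjacent predictions [Fos99, GJNPR22] and derandomizing within confidence intervals [NR26]. We include the proof to have the exact form we need. What is new is that this error bounds the distance, and that the resulting rate is optimal for the distance. Lemma 5.4 is a form of the observation in [GHKRS23] that exact multicalibration can force Bayes optimality.

**Probabilistic decision lists.** Kearns and Schapire [KS94] gave an efficient learner for lists whose probabilities approach a known value monotonically. To our knowledge the general case has remained open. Section 7 builds on Beigel's lower bound for decision lists [Bei94], in the dual form developed in [Špa08, Tha16]. Deterministic decision lists are known to be hard for *correlational* queries [Fel08]. Hiding a distribution behind points with noisy labels is an idea from lower bounds for Massart noise [CKMY20, DK22].

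## 4 Halfspaces and the Distance to Multicalibration

Let $\mathcal H$ be the set of functions $h(x)=\mathrm{sign}(\langle\lambda,\phi(x)\rangle-\theta)\in\{\pm1\}$, for $\lambda\in\mathbb R^k$ and $\theta\in\mathbb R$. Let $\mathrm{clip}$ denote projection onto $[-1,1]$.

**Definition 4.1 (Halfspace calibration error).**
$$\mathsf{hsCE}(f)=\sum_{v\in\mathrm{Im}(f)}\ \max_{h\in\mathcal H}\ \mathbb E\big[\mathbf 1(f(x)=v)\,h(x)\,(y-v)\big].$$

**Theorem 4.2.** *For every $\mathcal D$ and $f$, we have $\mathsf{dMC}(f)\le\mathsf{hsCE}(f)$.*

We will trim each level set of $f$ until what remains is exactly balanced. The following lemma bounds the cost.

**Lemma 4.3.** *Let $r\in\mathbb R$ and $x\in\mathcal X$ be random variables on a finite probability space. Then*
$$\min_{\substack{0\le a\le1\\ \mathbb E[a\,r\,\phi(x)]=0}}\mathbb E[(1-a)|r|]\;=\;\max_{\lambda\in\mathbb R^k}\mathbb E\big[\min\{|r|,\ r\langle\lambda,\phi(x)\rangle\}\big]\;\le\;\max_{h\in\mathcal H}\mathbb E[r\,h(x)],$$
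*where $a$ ranges over random variables on the same space.*

We first use the lemma to prove the theorem.

*Proof of Theorem 4.2.* For each $v\in\mathrm{Im}(f)$, apply Lemma 4.3 on the space $\mathcal X$ with $r(x)=\mathbf 1(f(x)=v)(p(x)-v)$. Let $a_v$ be a minimizer, and put $a(x)=a_{f(x)}(x)$. Given $x$, let
$$u=\begin{cases}f(x)&\text{with probability }a(x),\\ p(x)&\text{otherwise.}\end{cases}$$
For every value $c$,
$$\mathbb E[\mathbf 1(u=c)(y-c)\phi]=\mathbb E[\mathbf 1(f=c)\,a\,(p-c)\phi]+\mathbb E[\mathbf 1(p=c)(1-a)(p-c)\phi].$$
The first term vanishes by the constraint on $a$, and the second vanishes pointwise. So $u$ is a perfectly multicalibrated randomized predictor. Summing the bound of the lemma over $v$ gives
$$\mathbb E|f-u|=\mathbb E[(1-a)|p-f|]\le\mathsf{hsCE}(f).\qquad\square$$

*Proof of Lemma 4.3.* The minimum is a bounded linear program, and $a=0$ is feasible. Its Lagrangian is
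$$\mathbb E\big[(1-a)|r|+a\,r\langle\lambda,\phi\rangle\big].$$
Minimizing pointwise over $a\in[0,1]$ and applying strong duality gives the equality.

Since $\min\{1,t\}\le\mathrm{clip}(t)$ and $\mathrm{clip}$ is odd, all real $r$ and $t$ satisfy
$$\min\{|r|,\ rt\}\le r\,\mathrm{clip}(t).\tag{1}$$
Finally, $\mathrm{clip}(t)=\mathbb E_\theta[\mathrm{sign}(t-\theta)]$ for $\theta$ uniform on $[-1,1]$. Hence $\mathrm{clip}(\langle\lambda,\phi\rangle)$ is an average of members of $\mathcal H$, which gives the inequality. $\square$

**Remark 4.4.** Little randomness is needed. If $a_v$ is a vertex of its linear program, then $u$ is random on at most $k$ points of each level set.

None is needed on a general domain whose marginal has no atoms. Our learners output functions of $\phi(x)$, so we may apply Theorem 4.2 to the law of $(\phi(x),y)$. By Lyapunov's convexity theorem, each cell has a subset holding any prescribed fraction $a$ of both its mass and its positive labels. Using this subset in place of the coin gives a deterministic $u$ with the same law of $(\phi,y,u)$. Conversely, the lower bound of Theorem 5.2 transfers to atomless domains by appending an independent uniform coordinate to $x$.

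### 4.1 Auditing with Random Intervals

We use the following standard facts [BEHW89, MRT18].

**Fact 4.5.** *Draw $n\ge2$ samples, and let $\delta\le1/2$.*

1. *$\mathcal H$ has at most $(n+1)^{k+1}$ sign patterns on any $n$ points.*
2. *With probability $1-\delta$, any two members of $\mathcal H$ that agree on the sample disagree on mass $O((k\log n+\log(1/\delta))/n)$.*
3. *Fix $f$ and a class $W$ of $\pm1$-valued functions with at most $\Pi$ patterns on any $n$ points. With probability $1-\delta$, all the expectations $\mathbb E[w(x)(y-f(x))]$ for $w\in W$ are within $O(\sqrt{\log(\Pi/\delta)/n})$ of their empirical values.*

To audit a predictor with many values, we bin it and pay for the width. Fix $\omega\in(0,1]$, draw $s$ uniformly from $[0,\omega)$, and let $I_j=[s+j\omega,\ s+(j+1)\omega)$. Define
$$\mathsf{intMC}_\omega(f)=\omega+\mathbb E_s\sum_{j\in\mathbb Z}\max_{h\in\mathcal H}\mathbb E[\mathbf 1(f\in I_j)\,h\,(y-f)].$$
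Let $\mathsf{dIMC}(f)$ be the $\ell_1$ distance from $f$ to the nearest predictor that is calibrated on every cell. When the groups cover $\mathcal X$, this is the intersectional distance of [DDHLS25].

**Theorem 4.6.** *We have*
$$\mathsf{dMC}(f)\le\mathsf{intMC}_\omega(f)\le\omega+(1+2/\omega)\,\mathsf{dIMC}(f).$$
*Consequently, for $\varepsilon\le 1$, a test using $\widetilde O(k/\varepsilon^3)$ samples distinguishes $\mathsf{dIMC}(f)\le\varepsilon^2/36$ from $\mathsf{dMC}(f)>\varepsilon$ with probability $2/3$.*

*Proof.* Round $f$ to the midpoint of $I_j\cap[0,1]$ on each bin. This moves $f$ by at most $\omega/2$, and it changes the sum over $j$ by at most $\omega/2$. Theorem 4.2 applied to the rounded predictor gives the first inequality.

For the second, let $g$ be calibrated on every cell, and let $j(v)$ be the index of the bin containing $v$. Any choice of $h_j\in\mathcal H$ satisfies $\mathbb E[h_{j(g)}(y-g)]=0$. Therefore
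$$\mathbb E[h_{j(f)}(y-f)]\le\mathbb E|f-g|+2\Pr[j(f)\ne j(g)].$$
Averaged over $s$, the last probability is at most $\mathbb E|f-g|/\omega$.

Now take $\omega=\varepsilon/4$. The two cases give $\mathsf{intMC}_\omega\le\varepsilon/2$ and $\mathsf{intMC}_\omega>\varepsilon$. As $s$ varies, $n$ points are assigned to bins in at most $n+1$ ways. So the weights $h_{j(f)}$ have $(n+1)^{O(k/\varepsilon)}$ patterns. By Fact 4.5, $\widetilde O(k/\varepsilon^3)$ samples estimate $\mathsf{intMC}_\omega$ to within $\varepsilon/4$. $\square$

## 5 The Sample Complexity of Learning

**Theorem 5.1.** *For $\varepsilon,\delta\le1/2$, there is a learner that uses $O(k\varepsilon^{-3}\log^2(k/\varepsilon\delta))$ samples and, with probability $1-\delta$, outputs $f$ with $\mathsf{dMC}(f)\le\mathsf{hsCE}(f)\le\varepsilon$.*

**Theorem 5.2.** *Let $0\le b<k$ be an integer with $2^b\le1/(64\varepsilon)$. There are $k$ groups for which any learner that achieves $\mathsf{dMC}(f)\le\varepsilon$ with probability $2/3$ on every distribution needs $\Omega((k-b)2^b/\varepsilon^2)$ samples.*

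Take $b$ as large as possible. The lower bound is then $\Omega(k/\varepsilon^3)$ when $k\ge2\log_2(1/\varepsilon)$, and it is always $\Omega(\min\{2^k,1/\varepsilon\}/\varepsilon^2)$. Together with the cell-by-cell learner, this answers our question.

**Corollary 5.3.** *For all $k\ge1$ and $\varepsilon\le1/64$, the worst-case sample complexity of achieving $\mathsf{dMC}(f)\le\varepsilon$ is $\min\{2^k/\varepsilon^2,\ k/\varepsilon^3\}$, up to factors polylogarithmic in $k/\varepsilon$.*

### 5.1 The Upper Bound

*Proof of Theorem 5.1.* Our predictor will depend only on $\phi(x)$, so its $\mathsf{hsCE}$ depends only on the law of $(\phi(x),y)$. We may therefore identify each cell with a point. Write $\mu(x)$ for its mass.

Let $m=\lceil4/\varepsilon\rceil$ and $G=\{0,1/m,\dots,1\}$. We use two independent samples of size $n$, and put $L=\log(12n/\delta)$.

**Step 1: confidence intervals.** Suppose $x$ appears $N_x$ times in the first sample, with mean label $\hat p(x)$, and let $\rho_x=\sqrt{L/N_x}$. Define a set $J_x$ of consecutive grid points as follows.

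- If $N_x=0$, then $J_x=G$.
- If $\rho_x\le1/m$, then $J_x$ consists of one grid point nearest to $\hat p(x)$.
- Otherwise, $J_x$ consists of the grid points within $\rho_x$ of $\hat p(x)$.

Let $\omega_x=\max J_x-\min J_x$.

Condition on the sampled points and apply Hoeffding's inequality. Except with probability $2ne^{-2L}$, all observed $x$ satisfy $|\hat p(x)-p(x)|\le\rho_x$. At most $n$ points have $\mu(x)\ge8L/n$. By the Chernoff bound, all of them have $N_x\ge n\mu(x)/2$, except with probability $ne^{-L}$.

Since $\omega_x\le\min\{1,2\rho_x\}$, with probability $1-\delta/4$ every $x$ satisfies
$$\min J_x-\tfrac2m\le p(x)\le\max J_x+\tfrac2m\qquad\text{and}\qquad\mu(x)\,\omega_x^2\le\frac{8L}{n}.\tag{2}$$

Next, choose one halfspace for each sign pattern on the first sample. Let $W$ consist of the weights $w(x,v)=h_v(x)$, where each $h_v$, $v\in G$, is one of the chosen halfspaces. Then $\log|W|=O(mkL)$. By Fact 4.5, with probability $1-\delta/4$ every $G$-valued $f$ satisfies
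$$\mathsf{hsCE}(f)\le\max_{w\in W}\mathbb E[w(x,f(x))(p(x)-f(x))]+O(mkL/n).\tag{3}$$

**Step 2: a randomized predictor.** Run exponential weights over $W$ on the second sample $(x_i,y_i)_{i\le n}$. Let $\bar w_i$ be the average of the weights in $W$ under its distribution before round $i$. Define a distribution $q_i(x)$ on $J_x$ by the first rule that applies.

- If $\bar w_i(x,\min J_x)\le0$, predict $\min J_x$.
- If $\bar w_i(x,\max J_x)\ge0$, predict $\max J_x$.
- Otherwise, $\bar w_i(x,\cdot)$ changes sign between two adjacent points of $J_x$. Mix them so that $\mathbb E_{v\sim q_i(x)}\bar w_i(x,v)=0$.

In each case,
$$\mathbb E_{v\sim q_i(x)}[\bar w_i(x,v)(p(x)-v)]\le2/m.\tag{4}$$
The first two cases follow from (2). In the third, we may replace $p(x)$ by either of the two grid points without changing the left side.

Give each $w$ the gain
$$g_i(w)=\mathbb E_{v\sim q_i(x_i)}[w(x_i,v)(y_i-v)]\in[-1,1].$$
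The regret bound for exponential weights gives $\sum_i g_i(w)\le\sum_i g_i(\bar w_i)+O(\sqrt{n\log|W|})$ for all $w\in W$. By (4), the conditional mean of $g_i(\bar w_i)$ given the past is at most $2/m$.

Apply Azuma's inequality to both sums, with a union bound over $W$. With probability $1-\delta/4$, the mixture $q=\frac1n\sum_iq_i$ satisfies
$$\max_{w\in W}\ \mathbb E_x\,\mathbb E_{v\sim q(x)}[w(x,v)(p(x)-v)]\le\frac2m+O\big(\sqrt{mkL/n}\big).\tag{5}$$

**Step 3: fixing the randomness.** Draw $f(x)\sim q(x)$ once, independently for each $x$. For fixed $w$, consider the sum of the independent terms
$$\mu(x)\,w(x,f(x))\,(p(x)-f(x)).$$
A term with $\omega_x=0$ is constant. Otherwise $\omega_x\ge1/m$, and by (2) the term has absolute value at most $3\mu(x)\omega_x$. Also by (2), $\sum_x\mu(x)^2\omega_x^2\le8L/n$.

By Hoeffding's inequality and a union bound, with probability $1-\delta/4$ each of these sums exceeds its mean by at most $O(\sqrt{mkL^2/n})$. Combining this with (3) and (5), for $n\ge mkL^2$,
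$$\mathsf{hsCE}(f)\le\frac\varepsilon2+O\big(\sqrt{mkL^2/n}\big).$$
This is at most $\varepsilon$ for the stated sample size. Theorem 4.2 completes the proof. $\square$

### 5.2 The Lower Bound

We use distributions for which $p$ is the only exact solution.

**Lemma 5.4.** *Suppose that for every $v\in[0,1]$ there is $\lambda_v$ such that $(p(x)-v)\langle\lambda_v,\phi(x)\rangle>0$ whenever $p(x)\ne v$. Then $\mathsf{dMC}(f)=\mathbb E|f-p|$ for every $f$.*

*Proof.* Let $u$ be a perfectly multicalibrated randomized predictor. For almost every value $v$ of $u$,
$$\mathbb E\big[(p(x)-v)\langle\lambda_v,\phi(x)\rangle\ \big|\ u=v\big]=0.$$
The integrand is positive unless $p(x)=v$. Hence $u=p(x)$ almost surely. Conversely, $p$ is perfectly multicalibrated. $\square$

The next lemma is a standard application of Assouad's method.

**Lemma 5.5.** *Let $x$ be uniform on $N$ points and let $\Delta=16\varepsilon$. Let $p_\sigma(x)=\alpha(x)+\sigma_x\Delta\in[\frac14,\frac34]$, where $\alpha$ is known and $\sigma\in\{0,1\}^N$ is unknown. Achieving $\mathbb E|f-p_\sigma|\le\varepsilon$ with probability $2/3$ for every $\sigma$ requires more than $N/(100\Delta^2)$ samples.*

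*Proof.* Projecting $f(x)$ onto $[\alpha(x),\alpha(x)+\Delta]$ does not increase the error. After this projection, a successful learner has expected error at most $\varepsilon+\Delta/3<5\Delta/12$.

Suppose it uses $n\le N/(100\Delta^2)$ samples. Two sample distributions that differ in one bit of $\sigma$ have KL divergence at most $(n/N)\cdot16\Delta^2/3$. By Pinsker's inequality, their total variation distance is at most $1/6$. For uniformly random $\sigma$, the expected error at each point is therefore at least $\frac\Delta2(1-\frac16)=5\Delta/12$, a contradiction. $\square$

*Proof of Theorem 5.2.* Let $x=(j,t)$ be uniform on $\{1,\dots,k-b\}\times\{0,\dots,2^b-1\}$. Take one group for each row $j$ and one for each binary digit of $t$. Let
$$p_\sigma(j,t)=\tfrac14+(2t+\sigma_{j,t})\Delta,\qquad\Delta=16\varepsilon.$$
These values lie in $[\frac14,\frac34]$ and increase strictly along each row.

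Fix $v$. For each row there is a real number $c_j$ such that $t-c_j$ has the sign of $p_\sigma(j,t)-v$ whenever the latter is nonzero. The function $(j,t)\mapsto t-c_j$ is a linear combination of the group indicators. So Lemma 5.4 gives $\mathsf{dMC}(f)=\mathbb E|f-p_\sigma|$. Now apply Lemma 5.5 with $N=(k-b)2^b$. $\square$

### 5.3 Two Variants with Exponential Sample Complexity

With three outcomes, predictions are probability vectors. Definition 2.1 then applies with $y$ replaced by its indicator vector and with the $\ell_1$ norm.

**Proposition 5.6.** *For $\varepsilon\le1/128$, achieving distance $\varepsilon$ with probability $2/3$ requires $\Omega(2^k/\varepsilon^2)$ samples in each of these cases:*

1. *the exact solution must be deterministic on a finite domain;*
2. *there are three outcomes.*

*Proof.* Let $x$ be uniform on $\{0,\dots,2^{k-1}-1\}$. The groups are the whole domain and the $k-1$ binary digits.

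(1) In Lemma 5.5, choose the values $\alpha(x)\in[\frac14,\frac12]$ so that they and $\Delta$ are linearly independent over $\mathbb Q$. Then the values $p_\sigma(x)$ are also linearly independent over $\mathbb Q$.

Suppose a level set of a deterministic exact solution has two or more points. Some digit cuts out a nonempty proper subset of it, and $p_\sigma$ must have the same average on both sets. This is a nontrivial rational relation, which is impossible. So the only exact solution is $p_\sigma$, and Lemma 5.5 applies.

(2) Let the third outcome have a known probability $\beta(x)\le1/2$ that is strictly increasing in $x$. When it does not occur, draw a binary label as in Lemma 5.5, with $\alpha=1/4$ and accuracy parameter $2\varepsilon$.

Condition on the value of an exact solution $u$. The argument of Lemma 5.4, applied to the third coordinate, shows that $\beta(x)$ is determined by $u$. So $x$ is determined by $u$, and $u$ is the true conditional law of the outcome.

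Dividing the learner's probability for label $1$ by $1-\beta(x)$ now estimates $p_\sigma$ to within $2\varepsilon$. Three-outcome samples can be simulated from binary ones, so Lemma 5.5 applies. $\square$

## 6 An Efficient Algorithm for the Lower Distance

The learner of Section 5 searches over halfspaces and is not efficient. For the lower distance we can avoid this search. A linear program either certifies the current predictor or supplies a weight function that improves it.

**Theorem 6.1.** *There is a learner that runs in time $\mathrm{poly}(k,1/\varepsilon,\log(1/\delta))$ and, with probability $1-\delta$, outputs $f$ with $\underline{\mathsf{dMC}}(f)\le\varepsilon$.*

For a distribution $\mathcal D'$ on $\mathcal X\times\{0,1\}$, define
$$T_{\mathcal D'}(f)=\sum_{v\in\mathrm{Im}(f)}\max_{\lambda_v}\ \mathbb E_{\mathcal D'}\big[\mathbf 1(f=v)\min\{|y-v|,\ (y-v)\langle\lambda_v,\phi\rangle\}\big].$$
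This lies in $[0,1]$. For an empirical distribution, linear programming gives both its value and the maximizers.

**Lemma 6.2.** *If $B$ is the empirical distribution of a fresh sample of any size, then*
$$\underline{\mathsf{dMC}}(f)\le T_{\mathcal D}(f)\le\mathbb E_B[T_B(f)].$$

*Proof.* Repeat the proof of Theorem 4.2 on the space $\mathcal X\times\{0,1\}$, with $y$ in place of $p(x)$. This gives a perfectly multicalibrated $u\in\{f(x),y\}$ with $\mathbb E|f-u|=T_{\mathcal D}(f)$. The second inequality holds because the expectation of a maximum is at least the maximum of the expectations. $\square$

*Proof of Theorem 6.1.* We may assume $1/\varepsilon$ is an integer. Let $m=32/\varepsilon^2$. We keep $f$ on the grid of multiples of $1/m$, starting from $f=0$, and repeat the following for at most $m+1$ rounds.

1. Draw $R$ fresh blocks of $N$ samples each, and compute $T_B(f)$ for each block $B$.
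2. If all these values are at most $\varepsilon/2$, output $f$.
3. Otherwise, take the maximizers $\lambda_v$ of a block with $T_B(f)>\varepsilon/2$. Put $w(x)=\mathrm{clip}(\langle\lambda_{f(x)},\phi(x)\rangle)$. Replace $f$ by $f+\frac\varepsilon4w$, projected onto $[0,1]$ and rounded to the grid.

If $T_{\mathcal D}(f)>\varepsilon$, then Lemma 6.2 and $T_B\le 1$ imply that each block exceeds $\varepsilon/2$ with probability at least $\varepsilon/2$. So with $R=O(\varepsilon^{-1}\log(m/\delta))$, the probability of ever outputting such an $f$ is at most $\delta/2$.

It remains to show that the algorithm stops. In step 3, inequality (1) gives $\mathbb E_B[w(y-f)]>\varepsilon/2$. The function $w$ is an average of weights $x\mapsto h_{f(x)}(x)$ with $h_v\in\mathcal H$, and these weights have at most $(N+1)^{(m+1)(k+1)}$ patterns.

By Fact 4.5 and a union bound over all blocks, a polynomial $N$ ensures that $\mathbb E_{\mathcal D}[w(y-f)]\ge\varepsilon/4$ at every update, except with probability $\delta/2$. Then
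$$\mathbb E\big(y-f-\tfrac\varepsilon4w\big)^2\le\mathbb E(y-f)^2-\varepsilon^2/16.$$
Projection does not increase the squared loss, and rounding increases it by at most $1/m$. So each update lowers the loss by at least $1/m$, and there are at most $m$ updates. $\square$

**Remark 6.3.** For the $u$ of Lemma 6.2, the deterministic predictor $g(x)=\mathbb E[u\mid x]$ satisfies $\mathbb E[(y-g)\phi]=0$ and $\mathbb E|f-g|\le\mathbb E|f-u|$. So the output is also within $\varepsilon$ of a perfectly *multiaccurate* predictor.

## 7 A Computational Barrier for the Distance

A *statistical query* algorithm [Kea98] submits functions $q:\mathcal X\times\{0,1\}\to[-1,1]$ and receives their expectations up to a given tolerance. Our lower bound applies to this model only.

A *probabilistic decision list* on $\{0,1\}^d$ is a sequence of pairs $(\ell_i,p_i)$, where each $\ell_i$ is a literal and the last is the constant $1$. It defines $p(x)=p_i$ for the first $i$ with $\ell_i(x)=1$.

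**Theorem 7.1.** *Let $d$ be sufficiently large, let $1\le t\le\log_2d$ be an integer, and let $\varepsilon=(\log_2d)^{-5t}$. No algorithm making at most $d^{t/8}/10$ queries of tolerance $d^{-t/8}$ achieves $\mathbb E|f-p|\le\varepsilon$ with probability $2/3$ on every distribution whose $p$ is a probabilistic decision list.*

**Corollary 7.2.** *No statistical query algorithm achieves $\mathsf{dMC}(f)\le\varepsilon$ using $\mathrm{poly}(k,1/\varepsilon)$ queries of tolerance $1/\mathrm{poly}(k,1/\varepsilon)$.*

*Proof.* Take as groups the whole cube and its $d$ coordinates. For a decision list and a value $v$, consider
$$\sum_i3^{-i}\,\mathrm{sign}(p_i-v)\,\ell_i(x).$$
This is a linear form in $\phi(x)$, and its sign is decided by the first true literal. So Lemma 5.4 gives $\mathsf{dMC}(f)=\mathbb E|f-p|$. Now take $t=\lfloor\log_2d/(5\log_2\log_2d)\rfloor$. Then $\varepsilon\ge1/d$, while $d^{t/8}$ is superpolynomial. $\square$

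For the proof of the theorem, write $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. We first construct a deterministic list that is almost uncorrelated with every short parity.

**Lemma 7.3.** *Split $z\in\{0,1\}^{8t^2R}$ into $R$ blocks of length $8t^2$. Let $s(z)=(-1)^i$, where $i$ is the index of the last nonzero block and $i=0$ if there is none. There is a distribution $\nu$ with $|\mathbb E_\nu[s\chi_S]|\le2^{-R}$ for all $|S|\le t$.*

*Proof.* Write $\equiv$ for agreement of two signed measures on all polynomials of degree at most $t$.

Consider one block. The average of such a polynomial over the strings of Hamming weight $w$ is a univariate polynomial $P(w)$ of degree at most $t$. Express $P(0)$ by Lagrange interpolation at the nodes $1$ and $8j^2$, for $j=1,\dots,t$. The coefficient of the node $1$ is positive. The coefficient of the node $8j^2$ has absolute value
$$\frac1{8j^2-1}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{8j^2-1}\cdot\frac{2\,(t!)^2}{(t-j)!\,(t+j)!}\le\frac2{7j^2}.$$
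These bounds sum to less than $1/2$. Separating positive and negative coefficients, we get $\delta_0\equiv\beta-\alpha$. Here $\delta_0$ is the point mass at zero, $\alpha$ and $\beta$ are nonnegative measures on nonzero strings, and $\alpha$ has mass at most $1/2$.

Now put $\tau_i=\alpha^{\otimes i}\otimes\delta_0^{\otimes(R-i)}$ and $\nu_0=\tau_0$. For $i\ge1$, put
$$\nu_i=\alpha^{\otimes(i-1)}\otimes\beta\otimes\delta_0^{\otimes(R-i)}.$$
Then $s=(-1)^i$ on the support of $\nu_i$, and $\nu_i\equiv\tau_{i-1}+\tau_i$ for $i\ge 1$. The alternating sum telescopes:
$$\sum_{i=0}^R(-1)^i\nu_i\equiv(-1)^R\tau_R.$$
The measure $\tau_R$ has mass at most $2^{-R}$, and $\sum_i\nu_i$ has mass at least $1$. Let $\nu$ be the normalization of the latter. $\square$

*Proof of Theorem 7.1.* **Masking the marginal.** Apply Lemma 7.3 with $R=\lceil t\log_2d\rceil$. Add a set $A$ of $2t+1$ further variables, for a total of $M=O(\log^4d)$. Extend $\nu$ by setting $z_A=0$.

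Let $U$ be uniform on the strings for which $z_A$ has odd parity. Then $\mathbb E_U\chi_S=0$ for $1\le|S|\le2t$. Define
$$K(z)=\sum_{|S|\le t}\mathbb E_\nu[\chi_S]\,\chi_S(z),\qquad\gamma=(M+1)^{-t},\qquad\mu=(1-\gamma K)\,U+\gamma\nu.$$
The sum defining $K$ has at most $1/\gamma$ terms, so $\mu$ is nonnegative. For $|S|\le t$ we have $\mathbb E_U[K\chi_S]=\mathbb E_\nu\chi_S$. Hence $\mu$ is a probability distribution, and $\mathbb E_\mu\chi_S=0$ for $1\le|S|\le t$.

Set $p(z)=1/2$ if $z_A\ne0$, and $p(z)=(1+s(z))/2$ otherwise. This is a probabilistic decision list, which reads $A$ first and then the blocks from last to first. With $Y=2y-1$,
$$|\mathbb E[Y\chi_S(z)]|\le\gamma2^{-R}\quad\text{for }|S|\le t,\qquad\mathbb E(2p-1)^2=\gamma.\tag{6}$$

**Hiding the variables.** Place the $M$ variables among $d$ coordinates by a uniformly random injection $\pi$. Fill the other coordinates with independent fair bits, and call the resulting distribution $\mathcal D_\pi$. Let $\mathcal D_0$ be uniform on $\{0,1\}^d\times\{0,1\}$.

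Write a query as $q=q_0(x)+Yq_1(x)$, where $|q_0|,|q_1|\le1$. Fourier expansion gives
$$\mathbb E_{\mathcal D_\pi}q-\mathbb E_{\mathcal D_0}q=\sum_{\emptyset\ne S\subseteq[M]}\mathbb E[\chi_S(z)]\,\hat q_0(\pi S)+\sum_{S\subseteq[M]}\mathbb E[Y\chi_S(z)]\,\hat q_1(\pi S).$$
The terms with $|S|\le t$ vanish in the first sum, and by (6) they contribute at most $2^{-R}$ to the second.

For $|S|=j$, Parseval's identity gives $\mathbb E_\pi|\hat q_i(\pi S)|\le\binom dj^{-1/2}$. For large $d$,
$$\binom Mj\binom dj^{-1/2}\le(M^2/d)^{j/2}\le d^{-j/4}.$$
Therefore
$$\mathbb E_\pi\big|\mathbb E_{\mathcal D_\pi}q-\mathbb E_{\mathcal D_0}q\big|\le2^{-R}+2\sum_{j>t}d^{-j/4}\le3d^{-t/4}.$$
By Markov's inequality, the two expectations differ by more than $d^{-t/8}$ with probability at most $3d^{-t/8}$.

**Answering the queries.** Run the algorithm with every query answered by its expectation under $\mathcal D_0$. Its queries and its output $f$ are then independent of $\pi$. Append the query $Y(2f(x)-1)$, which has mean zero under $\mathcal D_0$.

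By a union bound, with probability at least $0.7-o(1)$ all these answers are valid for $\mathcal D_\pi$. On that event, (6) gives
$$d^{-t/8}\ \ge\ \mathbb E_{\mathcal D_\pi}[(2p-1)(2f-1)]\ \ge\ \gamma-2\,\mathbb E|f-p|.$$
For large $d$ we have $d^{-t/8}<\gamma/2$ and $\gamma/4\ge\varepsilon$, so $\mathbb E|f-p|>\varepsilon$. Hence for some $\pi$ and some valid oracle, the algorithm fails with probability greater than $1/3$. $\square$
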